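# How Much Faster Than the Critic Can the Actor Be?

Claude

*Autonomous unpublished manuscript*

## Abstract

Critic-actor (CA) algorithms make the actor's step-size larger than the critic's by a factor $f(n)\to\infty$. Recent work reduces this factor from a power of $n$ to $\sqrt{\ln n}$, under an assumption that forces every policy to explore. We ask how large $f$ may be when the actor must do its own exploring, and answer exactly for a softmax actor with a lookup-table critic.

Every MDP has a *depth* $D$, and the usual exploration assumption forces $D=0$. For critic step-sizes of order $n^{-\nu}$, $0<\nu<1$, convergence to a suboptimal policy has probability zero on all MDPs of depth at most $D\ge1$ if and only if
$$\sum_n \frac{1}{f(n)\,n\,\ln n\,\ln\ln n\cdots \ln^{(D-1)}n}=\infty .$$
The same condition characterizes almost sure global convergence on episodic MDPs of horizon $D+1$.

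Thus polynomial separation can fail on two states, and $\sqrt{\ln n}$ separation on three. The separation $\log^* n$ is safe at every depth. However, every diverging separation makes the critic's sample complexity superpolynomial on a two-state MDP.

| Reference | Actor/critic step-size ratio | Exploration | Result reported |
|---|---|---|---|
| Bhatnagar (2023) | Diverging | Assumed | Almost sure near-optimality |
| Panda (2025a) | $n^\delta$ | Assumed | $\tilde{\mathcal O}(\epsilon^{-2-\delta'})$ for the critic |
| Panda (2025b) | $\sqrt{\ln n}$ | Assumed | $\tilde{\mathcal O}(\epsilon^{-2})$ for the critic |
| Hamza (2026) | Small constant | Fixed behavior policy | $\tilde{\mathcal O}(\epsilon^{-2})$ for the policy |
| Robertson (2025) | No critic | By the actor | Almost sure optimality, finite horizon |
| **This work** | Any non-decreasing ratio | By the actor | Necessary and sufficient condition |

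*Table 1: Related results, listed by first author.*

## 1 Introduction

Classical actor-critic (AC) algorithms update the value estimate faster than the policy. Bhatnagar, Borkar and Guin (2023) reversed this order and showed that the resulting CA algorithm emulates value iteration. Panda and Bhatnagar (2025a) studied an on-policy, average reward version whose step-sizes differ by a power of $n$.

Panda and Bhatnagar (2025b) then proposed the ratio $f(n)=(\ln(n+1))^y$ with $y>0$, taking $y=1/2$ for convenience. Their aim was to keep two distinct timescales while paying only logarithmic factors in sample complexity. Neither consideration distinguishes one exponent $y$ from another.

We show that the growth of $f$ can decide which policy is learned. Suppose the critic undervalues a state. The actor then avoids that state, and this deprives the critic of the samples that would correct its estimate. A softmax actor returns to every state infinitely often, but the critic step-sizes at those visits may have a finite sum. The error then survives forever.

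**Main Contributions:**

(*a*) We identify a series $\Sigma_D$ whose divergence is necessary and sufficient to rule out suboptimal limits on MDPs of depth at most $D$. The case $D=0$ is the Robbins–Monro condition $\sum_n b(n)=\infty$.

(*b*) Under this condition, we prove almost sure global convergence for finite-horizon MDPs and for a class of average reward MDPs. We need no forced exploration, regularization, actor projection or uniqueness of optimal actions.

(*c*) When the condition fails, we give an MDP on which the algorithm, started from zero, earns an arbitrarily small fraction of the optimal reward with probability arbitrarily close to one.

(*d*) At depth one, we show that every diverging $f$ precludes polynomial sample complexity for the critic.

## 2 Other Related Work

Two-timescale AC was analyzed by Konda and Borkar (1999) and Konda and Tsitsiklis (2003). The finite-time analyses of Wu et al. (2020), Chen and Zhao (2023) and Panda and Bhatnagar (2025a,b) require the temporal difference (TD) matrix to be negative definite uniformly over policies. Bhatnagar, Borkar and Guin (2023) require every state to be updated with positive frequency. Hamza and Chen (2026) need only one irreducible policy, but draw their data from a fixed behavior policy. These settings all exclude the feedback studied here.

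For softmax policy gradient without a learned critic, Mei et al. (2020) established the $1/n$ rate of exact gradient ascent. Robertson et al. (2025) proved that REINFORCE samples every action infinitely often and converges in finite-horizon MDPs. Our Lemma 3(b) is a quantitative form of their exploration property. We also use conservation of the sum of the logits and the potential $e^{-\theta}$, both of which appear in Lattimore (2026).

Laroche and Tachet des Combes (2021) showed that policy updates need infinite total weight at each state. We determine when the *critic* receives such weight. Our examples are stop-or-continue chains similar to theirs. Li et al. (2021) showed that exact softmax policy gradient can take exponential time, whereas the failure in our Theorem 3 is permanent.

## 3 The Framework and Algorithm

Consider a finite MDP with states $S$, action sets $A(s)$, transitions $p(s'|s,u)$ and rewards $r(s,u)\in[0,1]$. Fix a reference state $o$, at which all value vectors are zero, and write
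$$Q_V(s,u)=r(s,u)+\sum_{s'}p(s'|s,u)V(s').$$
We use the equations
$$\lambda^\pi+V^\pi(s)=\sum_u\pi(u|s)Q_{V^\pi}(s,u),\qquad \lambda^*+V^*(s)=\max_uQ_{V^*}(s,u).\tag{1}$$

### 3.1 The Average Reward Setting

Here (1) holds at every state. The objective is the average reward $J(\pi)=\lambda^\pi$, with optimum $J^*$.

Algorithm 1 is that of Panda and Bhatnagar (2025b), with policy $\pi_n(u|s)\propto e^{\theta_n(s,u)}$. The critic features are zero at $o$ and distinct coordinate vectors elsewhere. The map $\Gamma$ projects onto $[-U,U]$.

> **Algorithm 1: Critic-actor**
>
> **Input:** $s_1$, $\theta_1$, $L_1\in[0,1]$, and $v_1\in[-U,U]^S$ with $v_1(o)=0$.
>
> For $n=1,2,\dots$:
> 1. Draw $u_n\sim\pi_n(\cdot|s_n)$ and $s_{n+1}\sim p(\cdot|s_n,u_n)$. Let $r_n=r(s_n,u_n)$.
> 2. $L_{n+1}=L_n+d(n)(r_n-L_n)$.
> 3. $\delta_n=r_n-L_n+v_n(s_{n+1})-v_n(s_n)$.
> 4. If $s_n\ne o$, set $v_{n+1}(s_n)=\Gamma(v_n(s_n)+b(n)\delta_n)$.
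> 5. For all $u$, set $\theta_{n+1}(s_n,u)=\theta_n(s_n,u)+a(n)\delta_n(1\{u=u_n\}-\pi_n(u|s_n))$.
>
> All other entries are unchanged.

### 3.2 The Episodic Setting

Here a return to $o$ ends an episode, and $J(\pi)$ is the expected reward per episode. We run Algorithm 1 with $L_n\equiv0$. Equations (1) hold for $s\ne o$, with $\lambda^\pi=\lambda^*=0$. The MDP has *horizon* $H$ if no episode can exceed $H$ steps.

In both settings, define the gap
$$g(s,u)=\max_wQ_{V^*}(s,w)-Q_{V^*}(s,u).$$
A run **succeeds** if $v_n\to V^*$, $L_n\to\lambda^*$, and $\pi_n(u|s)\to0$ whenever $g(s,u)>0$. This implies $J(\pi_n)\to J^*$. A run **locks in** if $\pi_n$ converges to a policy $\pi$ with $J(\pi)<J^*$.

## 4 Convergence Analysis

The following two assumptions hold throughout. All proofs are given in the appendix.

**Assumption 1.** The state $o$ is reachable from every state under every stationary deterministic policy. Every state is reachable from $o$ under some policy.

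Let $T<\infty$ be the largest expected time to hit $o$, over starting states and stationary policies. By standard dynamic programming (Bertsekas 2017), equations (1) have unique solutions in both settings, and $|V^\pi|,|V^*|\le T$. We take $U\ge T$.

**Assumption 2.** The sequences $a(n)>0$ and $b(n),d(n)\in(0,1]$ are non-summable and are $O(n^{-\epsilon_0})$ for some $\epsilon_0>0$. In each, the ratio of consecutive terms tends to one. The separation $f(n)=a(n)/b(n)$ is non-decreasing.

**Depth.** Write $s\Rightarrow s'$ if $s'$ is reachable from $s$ under every stationary deterministic policy. Write $s\to s'$ if $p(s'|s,u)>0$ for some $u$. The depth of $s$ is the least number of arrows $\to$ in a path from $o$ to $s$ made of arrows of either kind. The depth of the MDP is the largest depth of a state. An MDP of horizon $H$ has depth at most $H-1$.

**Remark.** For our features, uniform negative definiteness of the TD matrix forces depth zero. At positive depth, some deterministic policy gives a state $s\ne o$ zero stationary probability. The diagonal entry for $s$ then tends to zero as softmax policies approach that policy. Our examples therefore lie outside the hypotheses of Panda and Bhatnagar (2025a,b).

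Let $t_n=\sum_{k<n}a(k)$, $\ell_0(x)=x$ and $\ell_{j+1}(x)=\ln(1+\ell_j(x))$. Define
$$\Sigma_D=\sum_n b(n)\,\ell_D'(t_n)=\sum_n\frac{b(n)}{\prod_{j=0}^{D-1}(1+\ell_j(t_n))}.$$

### 4.1 Convergence Results

**Theorem 1 (Absence of lock-in).** *Suppose the MDP has depth at most $D$ and $\Sigma_D=\infty$. In either setting and from any initialization, almost surely*
$$\sum_n b(n)1\{s_n=s\}=\infty\quad\text{for every }s.\tag{2}$$
*Moreover, the run succeeds almost surely on the event that $\pi_n$ converges.*

Let $\eta=\max_{s,u,w}d_{TV}(p(\cdot|s,u),p(\cdot|s,w))$.

**Theorem 2 (Global convergence).** *Under the hypotheses of Theorem 1, the run succeeds almost surely in each of the following cases:*

*(i) the setting is episodic and the horizon is finite;*

*(ii) $2\eta T<1$, in either setting.*

### 4.2 Non-Convergence Results

For $D,m\ge1$ and $\sigma\in(0,1]$, the *chain* has states $0=o,1,\dots,D-1$ and $m$ leaves.

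- At $j<D$, the action *stop* pays $\sigma$ and leads to $o$.
- The action *go* pays $0$. It advances to $j+1$ with probability $1/4$ and otherwise leads to $o$. From $D-1$, advancing means moving to a uniformly chosen leaf.
- A leaf has one action, which pays $1$ and leads to $o$.

The chain has depth $D$ and horizon $D+1$. It has $\eta=1/4$ and $T\le4/3$, so it belongs to both classes in Theorem 2. Under every policy, its distance from stationarity after $k$ steps is at most $4^{-k}$.

In both settings, always stopping earns $\sigma$, and always going earns at least $3\cdot4^{-D-1}$. *Zero initialization* means $s_1=o$, $\theta_1=0$, $v_1=0$ and $L_1=0$.

**Theorem 3 (Lock-in).** *Suppose $\Sigma_D<\infty$. Let $\epsilon\in(0,1)$ and $\sigma=\epsilon4^{-D-1}$, so that always stopping earns less than $\epsilon J^*$. Run Algorithm 1 on the chain from zero initialization, in either setting. Let $\mathcal L$ be the event that $\pi_n$ converges to always stopping and*
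$$\liminf_n\|v_n-V^{\pi_n}\|_\infty\ge\tfrac12 .$$
*Then $\mathbb P(\mathcal L)>0$ for every $m\ge1$. Furthermore, $\mathbb P(\mathcal L)\ge1-C/\sqrt m$, with $C$ independent of $m$.*

### 4.3 Consequences for the Learning Rates

**Corollary 1 (Exact threshold).** *For $D\ge1$, the following are equivalent:*

*(a) $\Sigma_D=\infty$;*

*(b) lock-in has probability zero on every average reward MDP of depth at most $D$, from every initialization;*

*(c) the run succeeds almost surely on every episodic MDP of horizon $D+1$, from every initialization.*

*If $b(n)=c_b(1+n)^{-\nu}$ with $0<\nu<1$, these are also equivalent to $\sum_n\ell_D'(n)/f(n)=\infty$.*

The last condition is the series in the abstract. The integral test gives Table 2. There $\log^*n$ is the number of logarithms needed to bring $n$ to at most one.

| Growth of $f(n)$ | Depths free of lock-in | States in a failing chain |
|---|---|---|
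| $n^\delta$, or $(\ln n)^y$ with $y>1$ | $0$ | 2 |
| $(\ln n)^y$ with $0<y\le1$ | $\le1$ | 3 |
| $\ln\ln n$ | $\le2$ | 4 |
| $j$-fold logarithm | $\le j$ | $j+2$ |
| $\log^*n$, or bounded | all | none |

*Table 2: Permissible separations for $0<\nu<1$.*

At $\nu=1$, the choice $f(n)\asymp\sqrt{\ln n}$ gives $t_n\asymp(\ln n)^{3/2}$. Then $\Sigma_1<\infty$, so two states suffice for failure.

Even a safe separation has a cost in the time-averaged critic error, which is the criterion of Panda and Bhatnagar (2025b).

**Theorem 4 (Sample complexity of the critic).** *Let $b(n)=c_b(1+n)^{-\nu}<1$ with $0<\nu<1$, and let $f(n)\to\infty$. There is a two-state average reward MDP on which, from zero initialization and for all large $n$,*
$$\frac1n\sum_{k=1}^n\mathbb E\|v_k-V^{\pi_k}\|_\infty^2\ \ge\ \exp\Big(-C\sum_{k=1}^n\frac1{kf(k)}\Big)=n^{-o(1)}.$$

For $f(n)\asymp\sqrt{\ln n}$, reaching error $\epsilon$ thus requires $\exp(\Omega(\ln^2(1/\epsilon)))$ samples.

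The threshold for lock-in can be removed by indexing the critic's step-size by visit counts, as in Konda and Borkar (1999).

**Corollary 2 (Visit-count step-sizes).** *In step 4, replace $b(n)$ by $b(k)$ when time $n$ is the $k$th visit to $s_n$. Then the success conclusions of Theorems 1 and 2 hold with no condition on $\Sigma_D$.*

## 5 Conclusions

When a softmax actor does its own exploring, each level of depth costs one more logarithm in the permissible timescale separation. For the usual critic step-sizes, no positive power of an iterated logarithm is safe on all MDPs, although $\log^*n$ is.

Our positive results are asymptotic. Outside the classes in Theorem 2, we exclude suboptimal limits but do not assert that the policy converges. We do not treat natural-gradient or constrained variants.

## Appendix

### A.1 Proof Sketch

Each state has an actor clock, the sum of $a(n)$ over its visits. Whatever the critic does, a successor's clock grows at least like the logarithm of its predecessor's. Summation by parts turns this into (2). The critic then tracks its targets, and the actor discards every action that persistently looks worse than another.

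On the chain, the logarithmic loss is attained at every level for as long as stopping looks better. If $\Sigma_D<\infty$, the leaves can receive too little critic weight to change that comparison.

### A.2 Preliminaries

**Notation.** Let $\mathbb E_n$ denote conditioning on the history $\mathcal F_n$ up to and including $s_n$. Put $\rho(n)=1/f(n)$, $\bar a=\sup_na(n)$ and $R=1+2U$, so that $|\delta_n|\le R$. Constants $C$ may change between occurrences.

Step 5 preserves $\sum_u\theta_n(s,u)$. Shifting all logits at a state does not affect the algorithm, so we take this sum to be zero.

For a state or set of states $K$, let $t_n(K)=\sum_{k<n}a(k)1\{s_k\in K\}$.

For non-negative sequences, write $x_n\preceq y_n$ if $\sup_nx_n/(1+y_n)<\infty$ almost surely. This relation is transitive. It is preserved by $\ell_1$, because
$$x\le C(1+y)\quad\Longrightarrow\quad\ell_1(x)\le\ln(1+C)+\ell_1(y).\tag{3}$$
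Each $\ell_j$ is increasing, concave and 1-Lipschitz. Hence
$$(1+\bar a)^{-D}b(n)\ell_D'(t_n)\le\rho(n)\big(\ell_D(t_{n+1})-\ell_D(t_n)\big)\le b(n)\ell_D'(t_n).\tag{4}$$

We use the following theorem of Robbins and Siegmund (1971). Suppose $X_n,Y_n,Z_n\ge0$ are adapted and $\mathbb E_nX_{n+1}\le X_n-Y_n+Z_n$. Then, almost surely on $\{\sum Z_n<\infty\}$, the sequence $X_n$ has a finite limit and $\sum Y_n<\infty$.

The next lemma is standard (Dubins and Freedman 1965).

**Lemma 1.** *If $X_k\ge0$ are uniformly bounded and $\mathcal F_{k+1}$-measurable, then $\sum_{k<n}X_k\preceq\sum_{k<n}\mathbb E_kX_k\preceq\sum_{k<n}X_k$.*

*Proof.* Scale so that $X_k\le1$. On $[0,1]$ we have $e^x\le1+2x$ and $e^{-x}\le1-x/2$. Thus $\exp\sum_{k<n}(X_k-2\mathbb E_kX_k)$ and $\exp\sum_{k<n}(\frac12\mathbb E_kX_k-X_k)$ are non-negative supermartingales. They are therefore almost surely bounded. ∎

**Lemma 2.** *If $x_N=0$ and $x_k\le y_k$ for all $k\ge N$, then*
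$$\sum_{k=N}^n\rho(k)(x_{k+1}-x_k)\le\rho(N)y_N+\sum_{k=N}^n\rho(k)(y_{k+1}-y_k).$$

*Proof.* With $z=y-x$, the right side minus the left side equals
$$\rho(n)z_{n+1}+\sum_{k=N+1}^n(\rho(k-1)-\rho(k))z_k\ge0.\qquad∎$$

### A.3 Analysis of the Actor

**Lemma 3 (Exploration).**

*(a) If $s\Rightarrow s'$, then $t_n(s)\preceq t_n(s')$.*

*(b) If $s\to s'$, then $\ell_1(t_n(s))\preceq t_n(s')$.*

*(c) If $s$ has depth at most $D$, then $\ell_D(t_n)\preceq t_n(s)$. In particular, $t_n(s)\to\infty$ almost surely for every $s$.*

*Proof.* Lemma 1 and $a(k)\le Ca(k+1)$ give, for every $K\subseteq S$,
$$\sum_{k<n}a(k)\,\mathbb P(s_{k+1}\in K\mid\mathcal F_k)\preceq t_n(K).\tag{5}$$

(a) Let $K_0=\{s'\}$. Obtain $K_{i+1}$ from $K_i$ by adding every state at which all actions enter $K_i$ with positive probability. By (5), $t_n(K_{i+1})\preceq t_n(K_i)$.

Each state outside $\bigcup_iK_i$ has an action that stays outside. A policy using those actions never reaches $s'$ from outside. Since $s\Rightarrow s'$, the state $s$ lies in some $K_i$.

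(b) Choose $u$ with $p(s'|s,u)>0$, and suppress $s$ in $\theta$ and $\pi$. Put $I_k=1\{s_k=s\}$ and
$$P_n=\sum_{k<n}a(k)I_k\pi_k(u),\qquad Y_n(w)=\sum_{k<n}|\theta_{k+1}(w)-\theta_k(w)|\,1\{\theta_k(w)\le\theta_k(u)\}.$$
We have $\mathbb E_k|\theta_{k+1}(w)-\theta_k(w)|\le2Ra(k)I_k\pi_k(w)$. On the event in the indicator, $\pi_k(w)\le\pi_k(u)$. Lemma 1 therefore gives $Y_n(w)\preceq P_n$ for every $w$.

For $k\le n$, we have $\theta_k(u)\ge\theta_1(u)-Y_n(u)$. For any other $w$, consider the last $k\le n$ with $\theta_k(w)>\theta_k(u)$. The step at time $k$ has size at most $R\bar a$, and later steps are counted in $Y_n(w)$. Thus
$$\theta_n(w)\ge\theta_1(u)-Y_n(u)-R\bar a-Y_n(w).$$
If there is no such $k$, then $\theta_n(w)\ge\theta_1(w)-Y_n(w)$.

All logits are therefore at least $-C(1+P_n)$, for a finite random $C$. Since they sum to zero, they satisfy an upper bound of the same form. Enlarging $C$ gives $\pi_n(u)\ge e^{-C(1+P_n)}$, and so
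$$e^{CP_{n+1}}-e^{CP_n}\ge Ce^{CP_n}a(n)I_n\pi_n(u)\ge Ce^{-C}a(n)I_n .$$
Summing yields $\ell_1(t_n(s))\preceq P_n$. Finally, $P_n\preceq t_n(s')$ by (5).

(c) By Assumption 1 and (a), $t_n=\sum_st_n(s)\preceq t_n(o)$. Follow a path from $o$ to $s$ using (a), (b) and (3), and note that $\ell_D\le\ell_j$ for $j\le D$. ∎

**Lemma 4 (Elimination).** *Almost surely, for all $s,u,w$,*
$$\liminf_n\,[Q_{v_n}(s,w)-Q_{v_n}(s,u)]>0\quad\Longrightarrow\quad\pi_n(u|s)\to0 .$$

*Proof.* Suppress $s$ again. Write $Q_n=Q_{v_n}(s,\cdot)$ and $\bar Q_n=\sum_u\pi_n(u)Q_n(u)$. Define
$$Z_n=\sum_ue^{\theta_n(u)}\ge1,\qquad X_n(u)=e^{-\theta_n(u)},\qquad h_n=\frac{a(n)I_n}{Z_n},\qquad\tau_n=1+\sum_{k\le n}h_k .$$
The increment $\Delta=\theta_{n+1}(u)-\theta_n(u)$ is bounded and satisfies
$$\mathbb E_n\Delta=a(n)I_n\pi_n(u)(Q_n(u)-\bar Q_n),\qquad\mathbb E_n\Delta^2\le R^2a(n)^2I_n\pi_n(u).$$
Since $X_n(u)\pi_n(u)=1/Z_n$, Taylor expansion gives
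$$X_{n+1}(u)=X_n(u)+h_n\big(\bar Q_n-Q_n(u)+O(a(n))\big)+\xi_{n+1}(u).\tag{6}$$
Here $\mathbb E_n\xi_{n+1}(u)=0$ and $\mathbb E_n\xi_{n+1}(u)^2\le Ca(n)h_nX_n(u)$, with deterministic constants.

Let $\kappa=\epsilon_0/2$. Then $\sum_nh_n\tau_n^{-1-\kappa}\le1/\kappa$, and
$$\mathbb E_n\frac{X_{n+1}(u)}{\tau_n^{1+\kappa}}\le\frac{X_n(u)}{\tau_{n-1}^{1+\kappa}}+\frac{Ch_n}{\tau_n^{1+\kappa}} .$$
By Robbins–Siegmund, almost surely $X_n(u)=O(\tau_n^{1+\kappa})$ for every $u$.

If $\tau_n$ were bounded, all logits would be bounded below, and hence also above. Then $Z_n$ would be bounded, and so would $t_n(s)$. This contradicts Lemma 3(c), so $\tau_n\to\infty$.

Since $\tau_n\le1+\bar an$, we have $a(n)=O(\tau_n^{-2\kappa})$. Thus, for a finite random $C$,
$$\sum_n\tau_n^{-2}\,\mathbb E_n\xi_{n+1}(u)^2\le C\sum_nh_n\tau_n^{-1-\kappa}<\infty .$$
The martingale $\sum_n\xi_{n+1}(u)/\tau_n$ converges almost surely. Kronecker's lemma gives $\sum_{k\le n}\xi_{k+1}(u)=o(\tau_n)$.

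Subtracting (6) for $w$ from (6) for $u$ and summing, we obtain
$$X_{n+1}(u)-X_{n+1}(w)=\sum_{k\le n}h_k\big(Q_k(w)-Q_k(u)\big)+o(\tau_n).$$
Under the hypothesis, the right side tends to infinity. Hence $\pi_n(u)\le1/X_n(u)\to0$. ∎

### A.4 Analysis of the Critic and the Average Reward Estimate

**Lemma 5 (Tracking).** *Let $x_n$, $Y_n$ and $\beta_n\ge0$ be adapted and uniformly bounded. Let $\Pi$ project onto a closed interval $\mathcal I$, possibly $\mathbb R$, and suppose*
$$x_{n+1}=\Pi\big(x_n+\beta_n(Y_{n+1}-x_n)\big).$$
*Suppose that almost surely $\sum\beta_n=\infty$ and $\sum\beta_n^M<\infty$, for some integer $M\ge3$. With $y_n=\mathbb E_nY_{n+1}$, almost surely*
$$\Pi(\liminf y_n)\le\liminf x_n\le\limsup x_n\le\Pi(\limsup y_n).$$

*Proof.* Fix rationals $c<c'$ with $c'>\inf\mathcal I$, and put $z_n=(x_n-c')^+$. Projection does not increase $(x-c')^+$. On $\{y_n\le c\}$, Taylor's theorem gives
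$$\mathbb E_nz_{n+1}^M\le z_n^M-M(c'-c)\beta_nz_n^{M-1}+C\beta_n^2(z_n+\beta_n)^{M-2}.$$
By Young's inequality, the last term is at most $(c'-c)\beta_nz_n^{M-1}+C'\beta_n^M$. Using boundedness on $\{y_n>c\}$, we obtain in all cases
$$\mathbb E_nz_{n+1}^M\le z_n^M-(c'-c)\beta_nz_n^{M-1}+C\beta_n^M+C\,1\{y_n>c\}.$$
On $\{\limsup y_n<c\}$, Robbins–Siegmund shows that $z_n$ converges and $\sum\beta_nz_n^{M-1}<\infty$. Hence $z_n\to0$. Varying $c$ and $c'$ proves the upper bound. The lower bound is symmetric. ∎

For $\lambda\in\mathbb R$ and $V\in[-U,U]^S$ with $V(o)=0$, define
$$\alpha_n(s)=\sum_u\pi_n(u|s)Q_V(s,u)-V(s)-\lambda,\qquad e(s)=\limsup_n|v_n(s)-V(s)|.$$

**Lemma 6.** *Suppose (2) holds almost surely. Then the following hold almost surely, simultaneously for all such $(V,\lambda)$.*

*(a) For $s\ne o$,*
$$e(s)\le\limsup_n|\alpha_n(s)+\lambda-L_n|+\max_u\sum_{s'}p(s'|s,u)e(s').$$
*If the first term on the right is at most $c$ for every $s\ne o$, then $e\le cT$.*

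*(b) In the average reward setting, every limit point of $L_n-\lambda$ lies between $\liminf_n\min_s\alpha_n(s)$ and $\limsup_n\max_s\alpha_n(s)$.*

*Proof.* (a) Apply Lemma 5 to $v_n(s)$, with $\beta_n=b(n)1\{s_n=s\}$ and $M>1/\epsilon_0$. When $s_n=s$, the target is $Y_{n+1}=r_n-L_n+v_n(s_{n+1})$, with conditional mean
$$y_n=\sum_u\pi_n(u|s)Q_{v_n}(s,u)-L_n .$$
At other times, set $Y_{n+1}$ equal to this same expression $y_n$.

Since $V(s)\in[-U,U]$, we obtain $e(s)\le\limsup|y_n-V(s)|$, outside a null set that does not depend on $V$. The first claim follows from
$$y_n-V(s)=\alpha_n(s)+\lambda-L_n+\sum_{u,s'}\pi_n(u|s)p(s'|s,u)\big(v_n(s')-V(s')\big).$$
For the second claim, choose a maximizing action at each state and iterate the inequality until $o$ is hit, using $e(o)=0$.

(b) We use the usual Poisson-equation correction $x_n=L_n+d(n)V(s_n)$. It satisfies $x_{n+1}=x_n+d(n)(Y_{n+1}-x_n)$, where
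$$Y_{n+1}=r_n+\frac{d(n+1)}{d(n)}V(s_{n+1})-(1-d(n))V(s_n).$$
Here $\mathbb E_nY_{n+1}=\lambda+\alpha_n(s_n)+o(1)$ and $x_n-L_n\to0$. Lemma 5 proves the claim for all rational $V$. It extends to all $V$ because $\alpha_n$ is Lipschitz in $V$, uniformly in $n$. The value of $\lambda$ cancels from the claim. ∎

### A.5 Proofs of the Convergence Results

**Proof of Theorem 1.** By Lemma 3(c), $\ell_D(t_n)\le C(1+t_n(s))$ for a finite random $C$. Lemma 2 with $N=1$, together with (4), gives
$$(1+\bar a)^{-D}\Sigma_D\le C\rho(1)+C\sum_nb(n)1\{s_n=s\}.$$
This proves (2).

Suppose $\pi_n\to\pi$, and apply Lemma 6 to $(V^\pi,\lambda^\pi)$. Then $\alpha_n(s)\to0$ at every state where (1) holds. We get $L_n\to\lambda^\pi$, by part (b) in the average reward setting and trivially in the episodic setting. Part (a) now gives $v_n\to V^\pi$.

By Lemma 4, $\pi$ uses only maximizers of $Q_{V^\pi}(s,\cdot)$. So $(V^\pi,\lambda^\pi)$ solves the optimality equation and equals $(V^*,\lambda^*)$. The run succeeds. ∎

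**Proof of Theorem 2.** Apply Lemma 6 to $(V^*,\lambda^*)$. At every state where (1) holds,
$$\alpha_n(s)=-\sum_u\pi_n(u|s)g(s,u).$$

(i) Induct on the largest possible number of steps remaining in the episode, starting from $e(o)=0$. If $e$ vanishes at every successor of $s$, then $Q_{v_n}(s,\cdot)\to Q_{V^*}(s,\cdot)$. Lemma 4 eliminates all actions of positive gap at $s$. For $s\ne o$, this gives $\alpha_n(s)\to0$, and Lemma 6(a) gives $e(s)=0$. The last step of the induction handles the actions at $o$.

(ii) Let $G$ be the largest gap among pairs $(s,u)$ with $\pi_n(u|s)\not\to0$. For $s\neq o$, the limit points of $\alpha_n(s)$ lie in $[-G,0]$. So do those of $L_n-\lambda^*$, by Lemma 6(b) or because $L_n\equiv0$. Hence $e\le GT$.

Take a pair $(s,u)$ attaining $G$ and an action $w$ with $g(s,w)=0$. Then
$$\liminf_n\,[Q_{v_n}(s,w)-Q_{v_n}(s,u)]\ge G-2\eta GT .$$
If $G>0$, this contradicts Lemma 4. Thus $G=0$, which also gives $e=0$ and $L_n\to\lambda^*$. ∎

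**Proof of Corollary 2.** Lemmas 3 and 4 use only that the critic is adapted and bounded. Every state is therefore visited infinitely often. Its critic step-sizes are $b(1),b(2),\dots$, which meet the conditions of Lemma 5. Lemma 6 and the arguments for success apply unchanged. ∎

### A.6 Proofs of the Non-Convergence Results

Consider the chain from zero initialization, for now with any leaf reward in $[0,1]$. Put
$$x_n(j)=\theta_n(j,\text{stop})-\theta_n(j,\text{go}).$$

Let $E_N$ be the event that the first $N-1$ actions are all *stop*. It has positive probability, and $E_1$ is certain. On $E_N$, we have $L_k\le\sigma$ and hence $\delta_k\ge0$ for $k<N$. Therefore $s_N=o$, $v_N=0$, and each $x_N(j)$ is a non-negative constant.

**Lemma 7.** *Condition on $E_N$. Let $\zeta\ge N$ be a stopping time such that*
$$Q_{v_n}(j,\text{stop})-Q_{v_n}(j,\text{go})\ge\sigma/2\qquad(j<D,\ N\le n<\zeta).\tag{7}$$
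*Then, for $j<D$ and a constant $C$ independent of $N$, $n$, $m$ and $\zeta$,*
$$\gamma_n(j):=\mathbb E\sum_{k=N}^{n-1}a(k)1\{k<\zeta,\ s_k=j,\ u_k=\text{go}\}\le C\big(1+\ell_{j+1}(t_n)\big).$$

*Proof.* Fix $j$. Write $x_k=x_k(j)$, $I_k=1\{s_k=j\}$, and $q_k=1/(1+e^{x_k})$ for the probability of going. The increment of $x_k$ is
$$\Delta=2a(k)I_k\delta_k\big(q_k-1\{u_k=\text{go}\}\big).$$
For $N\le k<\zeta$, (7) gives
$$\mathbb E_k\Delta\ge\sigma a(k)I_kq_k(1-q_k).$$
Also $\mathbb E_k|\Delta|^i\le Ca(k)^iI_kq_k(1-q_k)$ for $i=1,2$.

Let $\psi(x)=x-e^{-x}$. Then $\psi'(x_k)=1/(1-q_k)$ and $|\psi''(x_k)|=q_k/(1-q_k)$. Since $\Delta$ is bounded, Taylor's theorem gives, for $N\le k<\zeta$,
$$\mathbb E_k\psi(x_{k+1})-\psi(x_k)\ge a(k)I_kq_k\big(\sigma-Ca(k)\big),\qquad\mathbb E_ke^{x_{k+1}}-e^{x_k}\le Ca(k)I_k .$$
Only finitely many $k$ have $Ca(k)>\sigma/2$. Their total contribution is bounded by a constant.

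Put $\hat t_n(j)=\mathbb E\sum_{k=N}^{n-1}a(k)1\{k<\zeta,\ s_k=j\}$. Sum both inequalities up to $n\wedge\zeta$. Using $\psi(x)\le x$, Jensen's inequality and $x_N\ge0$, we obtain
$$\frac\sigma2\gamma_n(j)\le C+\ln\mathbb Ee^{x_{n\wedge\zeta}}-\psi(x_N)\le C+1+\ln\big(1+C\hat t_n(j)\big).$$

Clearly $\hat t_n(0)\le t_n$. Every visit to $j+1$ immediately follows *go* at $j$, so $\hat t_n(j+1)\le C\gamma_n(j)$. Induction on $j$, using (3), completes the proof. ∎

**Proof of Theorem 3.** Condition on $E_N$. Let $F_k$ indicate that $s_{k+1}$ is a leaf, and let $c_0=\sup_kb(k+1)/b(k)$. Define
$$B_n=\sum_{k=N}^{n-1}b(k)F_k,\qquad W_n=\sum_{k=N}^{n-1}b(k)F_k\,v_k(s_{k+1})^+ .$$
We claim that
$$\sum_{\text{leaves }i}v_n(i)^+\le c_0B_n,\qquad v_n(j)\le\sigma+W_n\quad(1\le j<D).\tag{8}$$

Before projection, each critic update is a convex combination of the old value and its target. Moreover, $\Gamma(x)\le x^+$ and $L_n\ge0$.

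- A leaf's target is at most one. Its update at time $k+1$ raises its positive part by at most $b(k+1)$, which proves the first bound.
- The target at $j$ is at most $\sigma$ if the next state is $o$, at most $v_n(j+1)$ if it is the next chain state, and at most $v_n(s_{n+1})^+$ if it is a leaf. The second bound follows by induction on $n$.

Now let
$$\zeta=\inf\{n\ge N:\ c_0B_n>\sigma\sqrt m\ \text{ or }\ W_n>\sigma\}.$$
Before $\zeta$, the average of $v_n^+$ over the leaves is at most $\sigma/\sqrt m$, and every $v_n(j)$ is at most $2\sigma$. Hence $Q_{v_n}(j,\text{go})\le\sigma/2$, so (7) holds.

Lemma 7, Lemma 2 and (4) give
$$\mathbb EB_\zeta\le\sum_{k\ge N}\rho(k)\big(\gamma_{k+1}(D-1)-\gamma_k(D-1)\big)\le C\Psi(N),$$
where
$$\Psi(N)=\rho(N)\big(1+\ell_D(t_N)\big)+\sum_{k\ge N}b(k)\ell_D'(t_k).$$
Leaves are chosen uniformly, so $\mathbb EW_\zeta\le(\sigma/\sqrt m)\,\mathbb EB_\zeta$. Markov's inequality, applied to $B_\zeta$ and $W_\zeta$, yields
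$$\mathbb P(\zeta<\infty\mid E_N)\le C\Psi(N)/\sqrt m.\tag{9}$$

On $\{\zeta=\infty\}$, Lemma 4 and (7) show that the policy almost surely converges to always stopping. The average leaf estimate stays at most $\sigma$. The true leaf value $1-\lambda^{\pi_n}$ has a limit of at least $1-\sigma$. Thus $\mathcal L$ occurs.

Taking $N=1$ in (9) gives $\mathbb P(\mathcal L)\ge1-C/\sqrt m$.

It remains to prove positivity for every $m$. Since $\ell_D(t_n)\to\infty$, (4) and $\Sigma_D<\infty$ imply $\rho(N)\to0$. Dominated convergence then gives
$$\rho(N)\ell_D(t_N)=\sum_{k<N}\rho(N)\big(\ell_D(t_{k+1})-\ell_D(t_k)\big)\longrightarrow0,$$
because $\rho(N)\le\rho(k)$ for $k<N$. Hence $\Psi(N)\to0$. For large $N$, (9) gives $\mathbb P(\mathcal L)\ge\mathbb P(E_N)/2>0$. ∎

**Proof of Corollary 1.** Theorems 1–3 give the equivalence of (a), (b) and (c).

For the stated $b(n)$, we have $cn^{1-\nu}\le1+t_n\le Cn$ for some $c,C>0$. Hence, for $D\ge1$,
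$$\ell_D(t_n)\preceq\ell_D(n-1)\preceq\ell_D(t_n).$$
Apply Lemma 2 in both directions and use (4). This shows that $\Sigma_D$ diverges exactly when $\sum_n\rho(n)(\ell_D(n)-\ell_D(n-1))$ does. The terms of that series are comparable to $\ell_D'(n)/f(n)$. ∎

**Proof of Theorem 4.** Use the chain with $D=m=1$ and $\sigma=1$, and change the leaf reward to zero. Write $v_k$ for the leaf estimate and $q_k=\pi_k(\text{go}|o)$. Put $\Phi(n)=\sum_{k\le n}1/(kf(k))$.

The leaf's target is $-L_k\in[-1,0]$, so $v_k\in[-1,0]$. Thus (7) holds with $N=1$ and $\zeta=\infty$. Lemma 7 gives $\gamma_n(0)\le C(1+\ln n)$. With $B_n$ as above, Lemma 2 then gives $\mathbb EB_n\le C\Phi(n)$.

At each leaf visit, $1+v_{k+1}\ge(1-b(k))(1+v_k)$. Since $\sup_kb(k)<1$, it follows that $1+v_k\ge e^{-CB_k}$. By Jensen's inequality,
$$\mathbb E(1+v_k)\ge e^{-C\Phi(n)}\qquad(k\le n).$$

The true leaf value is $-J(\pi_k)$, where
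$$J(\pi_k)=\frac{1-q_k}{1+q_k/4}\ge1-2q_k .$$
The critic error is therefore at least $1+v_k-2q_k$.

If $s_k$ is the leaf, then $s_{k+1}=o$ and $q_{k+1}=q_k$. Hence
$$\sum_{k\le n}\mathbb Eq_k\le2\sum_{k\le n+1}\mathbb E\big[q_k1\{s_k=o\}\big]\le\frac{2\gamma_{n+2}(0)}{f(1)\,b(n+1)}=O(n^\nu\ln n).$$
Combining these bounds,
$$\frac1n\sum_{k\le n}\mathbb E\|v_k-V^{\pi_k}\|_\infty\ge e^{-C\Phi(n)}-O(n^{\nu-1}\ln n).$$
Since $f(n)\to\infty$, we have $\Phi(n)=o(\ln n)$. The right side is thus at least $\frac12e^{-C\Phi(n)}$ for large $n$. The Cauchy–Schwarz inequality gives the theorem after enlarging $C$, since $\Phi(n)\ge1/f(1)$. ∎
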